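# Generalization of Langevin Algorithms out of Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Maurer, Mirzaei and Pontil bound the error of a Langevin algorithm by an area under the curve of training errors against inverse temperature. Their bound also contains divergences from Gibbs posteriors, which cannot be observed. This paper removes these divergences. If the nominal temperature is replaced by an effective temperature of the iterates, the area alone bounds the relative entropy of Langevin dynamics to the prior, at every time and for every cooling schedule. No mixing is needed. A second form of the bound is computed from a single run, and both forms extend to SGLD. We also give a condition, checked under the prior, which makes the dependence on the inverse temperature $\beta$ logarithmic. For two-layer networks of polylogarithmic width and data with tangent margin $\rho$, it yields a test error of $\tilde O(1/(\rho^4n))$, even when $\beta$ is an arbitrarily high power of the sample size $n$.

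## 1 Introduction

Langevin algorithms add Gaussian noise to gradient descent, in an amount set by an inverse temperature $\beta$. To fit $n$ examples one typically needs $\beta>n$. A large model then fits random labels too, so a useful generalization bound must depend on the data.

Maurer, Mirzaei and Pontil (2025), abbreviated MMP, obtain such a bound from the Gibbs posteriors $G_\beta$. Let $0=\beta_0<\dots<\beta_K=\beta$, let $\nu_k$ approximate $G_{\beta_k}$, let $\nu=\nu_K$, and let $\hat L$ be the training error. Their main result (Theorem 4.5) is the PAC-Bayesian bound with complexity term

$$\Gamma-\beta\,\mathbb E_\nu[\hat L]+\mathrm{KL}(\nu,G_\beta)+\Delta,\qquad \Gamma=\sum_{k=1}^K(\beta_k-\beta_{k-1})\,\mathbb E_{\nu_{k-1}}[\hat L].\tag{1}$$

The first two terms form an area under the training curve. The last two measure the distance from equilibrium. To control them for Langevin algorithms, MMP need a log-Sobolev constant, chains run to convergence, and step sizes inversely proportional to the dimension. Their experiments therefore use a heuristic calibration instead.

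We make the following contributions.

- For arbitrary approximations, we bound $\Delta$ without any condition on the loss and without the factor $\beta$. The single-draw bound no longer requires exponentially accurate sampling (Proposition 3.1).
- For Langevin dynamics, we prove an area bound with no error term (Theorem 4.1, the main result). For an annealed process it is smaller than the first two terms of (1) alone. At constant temperature it sharpens the relative entropy bound of Harel et al. (2025).
- For SGLD, we give an exact bound computed from one run. Its averaged form has a discretization term in which neither $\beta$ nor the dimension appears explicitly (Theorem 4.3).
- We bound the Rényi-infinity divergence to the prior uniformly in time, with logarithmic dependence on $\beta$ in our examples (Theorem 4.4). A localized form gives a test error guarantee for non-convex networks in the interpolation regime (Theorem 5.1).

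The idea is that a process started from the prior is hot at first, however little noise is injected. Let $\mathcal A$ be the Ornstein–Uhlenbeck operator of the Gaussian prior $\pi$. Integration by parts gives $\mathbb E_{G_\gamma}[\mathcal A\hat L]=\gamma\,\mathbb E_{G_\gamma}\|\nabla\hat L\|^2$. The ratio of these two expectations is thus a thermometer, and it can be applied to any distribution. If $\hat\gamma_t$ is its reading for the law $\nu_t$ of the iterate $h_t$, we show that

$$\mathrm{KL}(\nu_T,\pi)\le-\int_0^T\hat\gamma_t\;d\,\mathbb E[\hat L(h_t)].\tag{2}$$

In words:

*Each decrease of the training error is charged at the inverse temperature which the iterates have at that moment.*

Section 2 fixes notation, Section 3 treats general approximations, Section 4 treats Langevin algorithms, and Section 5 treats networks. A table of notation and the remaining proofs are in the appendix.

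### 1.1 Related literature

Low-temperature bounds for the exact Gibbs posterior are given by Maurer (2025) and MMP. Ujváry et al. (2023) estimate PAC-Bayesian bounds by thermodynamic integration, under assumptions on the sampler.

Three kinds of PAC-Bayesian or information bounds need no mixing. Harel et al. (2025) use the second law of thermodynamics to get a time-uniform complexity of order $\beta$. Mou et al. (2018) and Pensia et al. (2018) accumulate squared gradient norms multiplied by $\beta$, and Dupuis et al. (2025) extend the entropy-flow method to general Markov algorithms. Clerico et al. (2025) accumulate Laplacians along noiseless gradient descent. The basic forms of these three bounds correspond to three choices of a free parameter in Theorem 4.1, and (2) is the optimal choice.

Tsipory et al. (2026) transfer properties of a network from initialization to all times by a change of measure. They bound the training loss of deep networks, for arbitrary labels, at widths at least proportional to $\beta n$. We borrow the idea of this transfer. The margin condition of Section 5 comes from Nitanda et al. (2019) and Ji and Telgarsky (2020). The latter obtain polylogarithmic width for gradient descent by keeping the weights near initialization. Chen et al. (2020) treat noisy gradient descent at infinite width.

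Several of our tools come from physics and sampling. The thermometer is the configurational temperature (see Rugh, 1997), and also the score-matching estimate of $\gamma$ (Hyvärinen, 2005). In differential form, (2) is equivalent to a case of the entropy-production bound of Dechant and Sasa (2018). Comparing forward and backward paths goes back to Jarzynski (1997) and Neal (2001), and free backward kernels appear in Del Moral et al. (2006) and Huang et al. (2021). Theorem 4.4 uses a drift condition in the sense of Meyn and Tweedie (1993). To our knowledge, the generalization bounds derived here with these tools are new.

## 2 The PAC-Bayesian bound

The sample is $\mathbf x\sim\mu^n$, the prior on the hypothesis space $\mathcal H$ is $\pi$, and the loss $\ell$ is nonnegative. We write $\hat L(h)=\frac1n\sum_i\ell(h,x_i)$ and $dG_\beta=Z_\beta^{-1}e^{-\beta\hat L}d\pi$. The Rényi-infinity divergence is $R_\infty(\nu,\pi)=\operatorname{ess\,sup}\ln(d\nu/d\pi)$. Dependence on $\mathbf x$ is always measurable, and expectations are conditional on $\mathbf x$ unless marked $\mathbb E_{\mathbf x}$.

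For a measurable function $F(h,\mathbf x)$ put

$$C_F(\delta)=\ln\big(\mathbb E_{\mathbf x}\mathbb E_{g\sim\pi}[e^{F(g,\mathbf x)}]/\delta\big).$$

For any data-dependent distribution $\nu$, the PAC-Bayesian theorem (Rivasplata et al., 2020) states that with probability at least $1-\delta$ in $\mathbf x$,

$$\mathbb E_{h\sim\nu}[F(h,\mathbf x)]\le \mathrm{KL}(\nu,\pi)+C_F(\delta).\tag{3}$$

The standard choice is $F=n\,\kappa(\hat L_{01},L_{01})$, where $\kappa$ is the Bernoulli relative entropy and $\hat L_{01},L_{01}$ are the empirical and true classification errors. Then $C_F(\delta)\le\ln(2\sqrt n/\delta)$ for $n\ge8$ (Maurer, 2004). Also, $\kappa(p,p')\le B$ implies $p'\le p+\sqrt{2pB}+2B\le2p+3B$ (Tolstikhin and Seldin, 2013).

For single draws we replace the unknown log-density of the output by a function of the whole run.

**Definition 2.1.** A real random variable $S$, defined jointly with the output $h\sim\nu$ of an algorithm, is a *certificate* for $h$ if $\mathbb E[f(h)e^{-S}]\le\mathbb E_\pi[f]$ for all $\mathbf x$ and all measurable $f\ge0$.

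**Lemma 2.2.** *Let $S$ be a certificate for $h\sim\nu$.*

*(i) With probability at least $1-\delta$ in the sample and the run, $F(h,\mathbf x)\le S+C_F(\delta)$.*

*(ii) If $S$ is integrable, then $\mathrm{KL}(\nu,\pi)\le\mathbb E[S]$.*

The routine proof is in Appendix B. From now on we mostly exhibit certificates and bounds on $\mathrm{KL}(\nu,\pi)$, which can be inserted in Lemma 2.2 (i) and in (3).

## 3 Bounds for approximations of the Gibbs algorithm

We begin in the full generality of (1), where $\Delta=-\ln Z_\beta-\Gamma$. Assume that $\varepsilon_k=\mathrm{KL}(\nu_k,G_{\beta_k})$ and $\mathbb E_{\nu_k}[\hat L]$ are finite.

**Proposition 3.1.**

*(i) $\Delta\le\sum_{k<K}\varepsilon_k$.*

*(ii) With probability at least $1-\delta-\delta'$ in $\mathbf x$ and $h\sim\nu$,*

$$F(h,\mathbf x)\le\Gamma-\beta\hat L(h)+C_F(\delta)+\sum_{k<K}\varepsilon_k+\frac{\varepsilon_K+\sqrt{\varepsilon_K/2}}{\delta'}.$$

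*(iii) Let $h_k\sim\nu_k$ be a Markov chain with $\nu_0=\pi$, whose $k$-th kernel $P_k$ leaves $G_{\beta_k}$ invariant. Then $\varepsilon_K+\Delta\le0$, and $\sum_k(\beta_k-\beta_{k-1})\hat L(h_{k-1})-\beta\hat L(h_K)$ is a certificate for $h_K$.*

*Proof.* The definition of the Gibbs posterior gives

$$\mathrm{KL}(\nu_{k-1},G_{\beta_k})=\varepsilon_{k-1}+(\beta_k-\beta_{k-1})\mathbb E_{\nu_{k-1}}[\hat L]+\ln(Z_{\beta_k}/Z_{\beta_{k-1}}).$$

Summing, $\Delta=\sum_k\big(\varepsilon_{k-1}-\mathrm{KL}(\nu_{k-1},G_{\beta_k})\big)$, which proves (i).

For (ii) let $r=d\nu/dG_\beta$. By Pinsker's inequality, $\mathbb E_\nu[(\ln r)_-]\le\int(1-r)_+dG_\beta\le\sqrt{\varepsilon_K/2}$. Hence $\mathbb E_\nu[(\ln r)_+]\le\varepsilon_K+\sqrt{\varepsilon_K/2}$. Apply Markov's inequality to $(\ln r)_+$, and Lemma 2.2 to the certificate $\ln\frac{d\nu}{d\pi}(h)=\ln r(h)-\beta\hat L(h)+\Gamma+\Delta$.

In (iii), data processing gives $\mathrm{KL}(\nu_{k-1},G_{\beta_k})\ge\varepsilon_k$, so $\Delta\le\varepsilon_0-\varepsilon_K=-\varepsilon_K$. The proposed certificate equals $S_K$, where $S_k=\sum_{j\le k}\beta_j(\hat L(h_{j-1})-\hat L(h_j))$. By induction and invariance,

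$$\mathbb E[f(h_k)e^{-S_k}]=\int e^{-\beta_k\hat L}P_k(e^{\beta_k\hat L}f)\,d\pi=\mathbb E_\pi[f].\qquad\square$$

**Remarks.**

1. If all $\varepsilon_k\le\varepsilon$ and $\ell\le1$, Lemma 4.4 of MMP gives $\Delta\le\beta\sqrt{\varepsilon/2}$. Part (i) gives $K\varepsilon$. For $\Delta$ to be small against $n$, the first bound needs $\varepsilon\ll(n/\beta)^2$, and the second only $\varepsilon\ll n/K$. Their main experiments have $K=8$, $n=8000$ and $\beta=64000$.
2. The single-draw bound of MMP needs either $R_\infty(\nu,G_\beta)$ or an $\varepsilon_K$ exponentially small in $\beta\|\ell\|_\infty+\|F\|_\infty$. In (ii) a constant $\varepsilon_K$ is enough.
3. The last display of the proof is the identity behind annealed importance sampling (Jarzynski, 1997; Neal, 2001). Part (iii) helps only if the algorithm is cooled gradually. The next section removes this restriction.

## 4 Bounds for Langevin dynamics and Langevin Monte Carlo

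From here on $\mathcal H=\mathbb R^d$, $\pi=\mathcal N(0,\sigma^2I)$, and $\hat L$ is $C^2$ and not constant. Define

$$\mathcal Af(h)=\operatorname{tr}\nabla^2f(h)-\sigma^{-2}\langle h,\nabla f(h)\rangle .$$

For a process $h_t\sim\nu_t$, in continuous or discrete time, put

$$e_t=\mathbb E[\hat L(h_t)],\qquad a_t=\mathbb E[\mathcal A\hat L(h_t)],\qquad g_t=\mathbb E\|\nabla\hat L(h_t)\|^2,\qquad\hat\gamma_t=a_t/g_t.$$

### 4.1 The area bound out of equilibrium

A *schedule* is a real function of bounded variation on $[0,T]$. It may depend on $\mathbf x$, but not on the run. For a schedule $\beta_t$ with $\inf\beta_t>0$, continuous Langevin dynamics is

$$dh_t=-\Big(\nabla\hat L(h_t)+\frac{h_t}{\beta_t\sigma^2}\Big)dt+\sqrt{2/\beta_t}\,dB_t,\qquad h_0\sim\pi.\tag{4}$$

We assume only that the quantities above make sense.

**(R)** The solution does not explode on $[0,T]$, and $\mathbb E\big[\hat L(h_0)+\int_0^T(\|\nabla\hat L\|^2+|\mathcal A\hat L|)(h_t)\,dt\big]<\infty$.

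This holds if $\hat L$ has a bounded Hessian. It also holds if $\hat L$ is bounded and its first two derivatives grow at most polynomially (Appendix C.1).

**Theorem 4.1.** *Assume (R).*

*(i) For every schedule $\gamma$, the following is a certificate for $h_T$:*

$$S(\gamma)=-\int_0^T\gamma_t\,d\hat L(h_t)+\int_0^T\Big(1-\frac{\gamma_t}{\beta_t}\Big)\big(\mathcal A\hat L-\gamma_t\|\nabla\hat L\|^2\big)(h_t)\,dt .$$

*Hence $F(h_T,\mathbf x)\le S(\gamma)+C_F(\delta)$ with probability at least $1-\delta$ in the sample and the run.*

*(ii) $\mathrm{KL}(\nu_T,\pi)\le A_T$, where*

$$A_T:=-\int_0^T\hat\gamma_t\,de_t=\int_0^T\Big(a_t-\frac{a_t^2}{\beta_tg_t}\Big)dt .$$

*Hence $\mathbb E_{\nu_T}[F]\le A_T+C_F(\delta)$ with probability at least $1-\delta$ in the sample.*

*(iii) For every schedule $\gamma$,*

$$\mathbb E[S(\gamma)]=A_T+\int_0^T\frac{g_t}{\beta_t}(\gamma_t-\hat\gamma_t)^2dt.$$

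The first integral in $S(\gamma)$ is a Riemann–Stieltjes integral. It is defined for each continuous path through integration by parts, and it agrees almost surely with the Itô integral.

*Proof.* Let $\mathbb W$ be the path law of (4) with the gradient term deleted. This is a stationary Ornstein–Uhlenbeck process run with the clock $\int_0^tds/\beta_s$. Under $\mathbb W$ we have $d\hat L(h_t)=\beta_t^{-1}\mathcal A\hat L\,dt+d\mathcal M_t$, where $\mathcal M$ is a local martingale with $d\langle\mathcal M\rangle_t=2\beta_t^{-1}\|\nabla\hat L\|^2dt$. For a schedule $c$ define

$$\mathcal D_\pm(c)=\exp\Big(\mp\frac12\int_0^Tc_t\,d\hat L(h_t)+\int_0^T\frac1{\beta_t}\Big(\frac{c_t}2\mathcal A\hat L-\frac{c_t^2}4\|\nabla\hat L\|^2\Big)(h_t)\,dt\Big).$$

Then $\mathcal D_+(c)$ is the stochastic exponential of $-\frac12\int c\,d\mathcal M$, and it corresponds to the added drift $-(c_t/\beta_t)\nabla\hat L$. Apply Girsanov's theorem up to the exit time from a ball, and let the radius tend to infinity. With $\zeta$ the explosion time of (4), monotone convergence gives, for all path functionals $\Psi\ge0$,

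$$\mathbb E[\Psi;\,T<\zeta]=\mathbb E_{\mathbb W}[\Psi\,\mathcal D_+(\beta)].\tag{5}$$

The stationary Ornstein–Uhlenbeck process is reversible. So under $\mathbb W$ the path $(h_{T-t})_t$ is a process of the same kind, with schedule $\beta_{T-t}$. Reversal changes the sign of the Stieltjes integral, so $\mathcal D_-(c)$ is the functional $\mathcal D_+$ of the reversed path and the reversed schedules. A stochastic exponential is a supermartingale, and therefore $\mathbb E_{\mathbb W}[\mathcal D_-(c)\mid h_T]\le1$.

Take $c=2\gamma-\beta$. Then $(\beta+c)/2=\gamma$, $(\beta-c)/2=\beta-\gamma$ and $(\beta^2-c^2)/4=\gamma(\beta-\gamma)$. It follows that $\mathcal D_+(\beta)/\mathcal D_-(c)=e^{S(\gamma)}$, and so

$$\mathbb E[f(h_T)e^{-S(\gamma)};\,T<\zeta]=\mathbb E_{\mathbb W}[f(h_T)\mathcal D_-(c)]\le\mathbb E_\pi[f].\tag{6}$$

Under (R) we have $T<\zeta$ almost surely, which proves (i).

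By (5), $\nu_t$ is equivalent to $\pi$, so $g_t>0$. By (R), the martingale part of $\hat L(h_t)$ under (4) is square integrable. Thus $e_t$ is absolutely continuous with $\dot e_t=a_t/\beta_t-g_t$, and the two expressions for $A_T$ agree. Lemma 2.2 (ii) now gives

$$\mathrm{KL}(\nu_T,\pi)\le\mathbb E[S(\gamma)]=\int_0^T\Big(a_t+\frac{\gamma_t^2g_t-2\gamma_ta_t}{\beta_t}\Big)dt.\tag{7}$$

A bounded measurable function is an almost everywhere limit of uniformly bounded step functions. By dominated convergence, the integral in (7) therefore bounds $\mathrm{KL}(\nu_T,\pi)$ for all bounded measurable $\gamma$. Choose $\gamma=\hat\gamma\,1\{|\hat\gamma|\le N\}$ and let $N\to\infty$. Monotone convergence gives (ii), and shows that $\int a_t^2/(\beta_tg_t)\,dt$ is finite. Completing the square in (7) gives (iii). $\square$

The choices $\gamma=\beta$, $\gamma=\beta/2$ and $\gamma=0$ in (iii) and (7) give three comparisons.

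**Corollary 4.2.** *Under (R),*

$$A_T=-\int_0^T\beta_t\,de_t-\int_0^T\frac{\beta_t\dot e_t^2}{g_t}\,dt,\qquad A_T\le\frac14\int_0^T\beta_tg_t\,dt,\qquad A_T\le\int_0^Ta_t\,dt.$$

**Remarks.**

1. Let $\beta_t=\beta_k$ on $(t_{k-1},t_k]$, with $t_0=0$ and $t_K=T$, and use the laws $\nu_{t_k}$ in (1). The first formula becomes
$$A_T=\Gamma-\beta\,\mathbb E_\nu[\hat L]-\int_0^T\beta_t\dot e_t^2/g_t\,dt.$$
The nonnegative error estimates of MMP are replaced by a term which is negative unless $e_t$ is constant.
2. For constant $\beta$, the first term of that formula is $\beta(e_0-e_T)$, the bound of Harel et al. (2025). The second bound is the undiscounted gradient-norm bound. The third is the mean of $S(0)$, which along gradient flow is the complexity term of Clerico et al. (2025).
3. If $\nu_t=G_{\gamma_t}$ for all $t$, then $\hat\gamma_t=\gamma_t$. In that case $A_T$ is the equilibrium area of MMP, and (ii) is an equality.
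4. Every term of $S(\gamma)$ is observed along the run. A schedule can be fitted to $\hat\gamma$ on independent pilot runs. A poor fit enlarges the bound as in (iii), but never invalidates it.
5. $A_T$ does not discount the distant past. Once the process has mixed, Proposition 4.2 of MMP or the discounted bound of Mou et al. (2018) may be smaller.

**Example.** Let $\sigma=1$, let $\beta\ge2$ be constant, and let $\hat L(h)=\frac12\sum_{j\le k}h_j^2$. Each of the first $k$ coordinates is centered Gaussian, with variance

$$v_t=\frac{1+\beta e^{-2(1+1/\beta)t}}{1+\beta}.$$

Here $e_t=kv_t/2$ and $\hat\gamma_t=1/v_t-1$. Hence $A_T=\frac k2(v_T-1-\ln v_T)=\mathrm{KL}(\nu_T,\pi)$ for all $\beta$ and $T$.

At $T=1$ this is at most $2k$. In contrast, the error term $\mathrm{KL}(\nu_T,G_\beta)$ of (1) is of order $k\beta$ as $\beta\to\infty$. So are Proposition 4.2 of MMP, the bound of Harel et al. and the gradient-norm bound. As $T\to\infty$, the integral $\int_0^T a_t\,dt$ diverges, while $A_T\le\frac k2\ln(1+\beta)$.

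### 4.2 Stability under discretization

Let $\hat L_t$ be the mean loss on the minibatch of step $t$. The minibatches are independent of each other, of the initialization and of the noise, and $\mathbb E[\hat L_t]=\hat L$. With $h_0\sim\pi$ and independent $\xi_t\sim\mathcal N(0,I)$, consider

$$y_t=h_{t-1}-\eta_t\nabla\hat L_t(h_{t-1}),\qquad h_t=r_ty_t+s_t\xi_t,\tag{8}$$

where $r_t=(1+2\eta_t/(\beta_t\sigma^2))^{-1/2}$ and $s_t^2=\sigma^2(1-r_t^2)$.

This includes the usual Euler scheme for (4) with constant parameters and $r=1-\eta/(\beta\sigma^2)>0$. Its update is exactly (8) with $(\eta,\beta,\sigma^2)$ replaced by $(\eta/r,\ r\beta,\ 2\sigma^2/(1+r))$.

**Theorem 4.3.** *Suppose that each $\hat L_t$ is $C^2$ with $\eta_t\|\nabla^2\hat L_t\|_{\rm op}\le1/2$ everywhere.*

*(i) Let $\gamma_t$ be any real measurable function of $\mathbf x$, the minibatches and $h_t,\dots,h_T$. Then $\sum_{t=1}^T(J_t+N_t)$ is a certificate for $h_T$, where*

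$$J_t=\frac{\|y_t\|^2-\|h_{t-1}\|^2}{2\sigma^2}-\ln\det\big(I-\eta_t\nabla^2\hat L_t(h_{t-1})\big),$$

$$N_t=\gamma_t\big\langle\nabla\hat L(h_t),\,y_t/r_t-h_t\big\rangle+\frac{\eta_t\gamma_t^2}{\beta_t}\|\nabla\hat L(h_t)\|^2 .$$

*(ii) With $H_t=\mathbb E\big[\|\nabla^2\hat L_t(h_{t-1})\|_F^2+\|\nabla\hat L_t(h_{t-1})\|^2/(2\sigma^2)\big]$,*

$$\mathrm{KL}(\nu_T,\pi)\le\sum_{t=1}^T\eta_t\Big(a_{t-1}-\frac{a_t^2}{\beta_tg_t}\Big)+\sum_{t=1}^T\eta_t^2H_t .$$

The proof is in Appendix C.2. The term $J_t$ is that of Clerico et al. (2025). The new term $N_t$ credits the information erased by the noise. Since $\gamma_t$ may depend on later iterates, the temperature can be estimated from the same run without a union bound.

The first sum in (ii) discretizes $A_T$ and involves only the full training loss. The second contains no log-Sobolev constant and no explicit $\beta$ or $d$. For example, if $\ell(h,(z,y))=\phi(\langle h,z\rangle,y)$ with $\|z\|,|\phi'|,|\phi''|\le1$, then $H_t\le1+1/(2\sigma^2)$ in every dimension, whether or not $\phi$ is convex.

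### 4.3 Bounds from the initialization

Theorem 4.1 suggests that if $\mathcal A\hat L/\|\nabla\hat L\|^2\le\psi(\hat L)$, then the complexity is about $\int\psi$. The next theorem proves this for the density itself. The inequality is allowed to fail, by an amount $q$, on a set of small *prior* measure.

**Theorem 4.4.** *Let $\beta$ be constant and assume (R) for every $T$. Let $0<\theta<\infty$, $\theta\le M\le\infty$, $\lambda>0$ and $D\ge0$. Let $\psi:[\theta,\infty)\to[0,\beta/2]$ be continuous, and let $q\ge0$ be measurable and locally bounded on $\mathbb R^d$. Suppose that*

$$\mathcal A\hat L\le q+\begin{cases}\psi(\hat L)\|\nabla\hat L\|^2-\lambda&\text{where }\hat L>\theta,\\ D&\text{where }\hat L\le\theta,\end{cases}\tag{9}$$

*and that*

$$Q:=\beta\theta+\int_\theta^M\psi(s)\,ds+\ln(2+2D/\lambda)<\infty .$$

*(i) If $q=0$ and $M=\infty$, then $R_\infty(\nu_t,\pi)\le Q$ for all $t\ge0$.*

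*(ii) In general, let $W_t=1\{\hat L(h_0)\le M\}\exp(-\int_0^tq(h_s)ds)$. For all $t\ge0$ and measurable $f\ge0$,*

$$\mathbb E[f(h_t)W_t]\le e^Q\,\mathbb E_\pi[f],\qquad 1-\mathbb E[W_t]\le\pi\{\hat L>M\}+t\,e^Q\,\mathbb E_\pi[q].$$

The proof is in Appendix C.3. In case (i), $Q$ is a certificate at every time. In case (ii), it plays the same role at the cost of the additional failure probability $\mathbb E_{\mathbf x}\mathbb E[1-W_t]$.

If $\psi(s)$ is of order $1/s$, one can take $\theta$ of order $1/\beta$, and $Q$ grows like $\ln\beta$. The Rényi-infinity bound of Harel et al. (2025) is $\beta\|\hat L\|_\infty$.

The logarithm is necessary. In the example of Section 4.1, $\mathcal A\hat L=k-2\hat L$ and $\|\nabla\hat L\|^2=2\hat L$. Take $\psi(s)=(k+1-2s)_+/(2s)$, $\theta=(k+1)/\beta$, $\lambda=1$ and $D=k$. Then (i) gives $\frac{k+1}2\ln\beta+O(k)$, while $\sup_tR_\infty(\nu_t,\pi)=\frac k2\ln(1+\beta)$.

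## 5 Networks in the interpolation regime

Let $x=(z,y)$ with $z\in\mathbb R^{d_0}$, $\|z\|\le1$ and $y\in\{-1,1\}$. For $h=(w_1,\dots,w_m)$ and $\sigma=1$ put

$$\Phi(h,z)=\frac1{\sqrt m}\sum_{j=1}^m\tanh\langle w_j,z\rangle,\qquad\ell(h,x)=e^{-y\Phi(h,z)}.$$

Fixed output signs can be absorbed into the $w_j$, because $\tanh$ is odd. A classification error is the event $y\Phi(h,z)\le0$.

We say that $\mu$ has *tangent margin* $\rho\in(0,1]$ if there is a measurable map $u:\mathbb R^{d_0}\to\mathbb R^{d_0}$ with $\|u\|\le1$ such that, $\mu$-almost surely,

$$y\;\mathbb E_{w\sim\mathcal N(0,I)}\big[\tanh'(\langle w,z\rangle)\,\langle u(w),z\rangle\big]\ge\rho .$$

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Let $\mu$ have tangent margin $\rho$. Let $n\ge8$, $\beta\ge1$, $T\ge1$, $\delta\in(0,1)$ and $\Lambda=\ln(n\beta T/\delta)$. If $m\ge C\Lambda^2/\rho^6$, then with probability at least $1-\delta$ in the sample and one run of (4) at constant $\beta$,*

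$$\hat L(h_T)\le C\Big(\frac1{\rho^2T}+\frac\Lambda{\rho^4\beta}\Big),\qquad L_{01}(h_T)\le C\Big(\frac1{\rho^2T}+\frac\Lambda{\rho^4\beta}+\frac{\Lambda^2}{\rho^4n}\Big).$$

The proof, in Appendix D, verifies (9) by Hoeffding's inequality under the prior.

Fix $\rho$ and $\delta$, and let $\beta$ and $T$ be any powers of $n$ with exponents above one. For large $n$ the network then has $\hat L<1/n$, so it classifies the whole sample correctly, and its test error is $O(\ln^2n/n)$. Bounds of order $\beta/n$ are vacuous in this range. The theorem puts no upper limit on the width or the input dimension. It assumes neither that the process has mixed nor that the weights stay near their initial values.

## 6 Conclusion

The area under the training curve bounds the complexity of Langevin dynamics far from equilibrium, provided that temperature is measured on the iterates. This removes the unobservable terms from the bound of MMP, and leads to guarantees with logarithmic dependence on $\beta$.

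Some limitations remain. Section 4 needs a twice differentiable loss, so ReLU networks are covered only by Proposition 3.1. The discretization term in Theorem 4.3 grows with $\sum_t\eta_t^2$, and Theorem 5.1 is proved only in continuous time. We report no experiments, so the numerical size of the certificates on benchmark data is open.

# Appendix

## A Table of notation

| Notation | Meaning | Section |
|---|---|---|
| $\Gamma,\ \Delta$ | Riemann sum and error term of MMP | 1, 3 |
| $C_F(\delta)$ | moment and confidence term | 2 |
| $\mathcal A$ | Ornstein–Uhlenbeck operator of $\pi$ | 4 |
| $e_t,\ a_t,\ g_t$ | means of $\hat L$, of $\mathcal A\hat L$ and of the squared gradient norm | 4 |
| $\hat\gamma_t$ | effective inverse temperature $a_t/g_t$ | 4 |
| $S(\gamma),\ A_T$ | single-run certificate and area | 4.1 |
| $\mathbb W,\ \mathcal D_\pm,\ \zeta$ | reference path law, path densities, explosion time | 4.1 |
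| $Q,\ W_t$ | density bound and survival weight | 4.3 |
| $\rho,\ \Lambda$ | tangent margin and $\ln(n\beta T/\delta)$ | 5 |

## B Proof of Lemma 2.2

(i) Taking $f=e^{F(\cdot,\mathbf x)}$ gives $\mathbb E_{\mathbf x}\mathbb E[e^{F(h,\mathbf x)-S}]\le\mathbb E_{\mathbf x}\mathbb E_\pi[e^F]$. Apply Markov's inequality.

(ii) For bounded measurable $\phi$, Jensen's inequality gives

$$\mathbb E_\nu[\phi]-\mathbb E[S]\le\ln\mathbb E[e^{\phi(h)-S}]\le\ln\mathbb E_\pi[e^\phi].$$

The claim follows from the Donsker–Varadhan formula $\mathrm{KL}(\nu,\pi)=\sup_\phi(\mathbb E_\nu[\phi]-\ln\mathbb E_\pi[e^\phi])$. $\square$

## C Supplementary material for Section 4

### C.1 Sufficient conditions for (R)

If the Hessian is bounded, then (4) has a Lipschitz drift, so its solution is global and has bounded second moments on $[0,T]$. All functions in (R) grow at most quadratically, and (R) follows.

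Now let $\hat L$ be bounded, with $f=\|\nabla\hat L\|^2+|\mathcal A\hat L|\in L^1(\pi)$. Inequality (6) was proved without (R). Apply it with $\gamma=\beta$ on $[0,t]$. Integration by parts shows that $|S(\beta)|\le C$ for a finite constant independent of $t\le T$. Hence $\mathbb E[f(h_t);\,t<\zeta]\le e^C\mathbb E_\pi[f]$, and $\mathbb E\int_0^{T\wedge\zeta}f(h_t)\,dt<\infty$.

In particular, $\int_0^{T\wedge\zeta}\|\nabla\hat L(h_t)\|\,dt$ is almost surely finite. By (4) and Gronwall's inequality, $h_t$ stays bounded on $[0,T\wedge\zeta)$. Thus $\zeta>T$, and (R) holds.

### C.2 Proof of Theorem 4.3

(i) Condition on the minibatches. The map $h\mapsto h-\eta_t\nabla\hat L_t(h)$ differs from the identity by a $\frac12$-Lipschitz map. It is therefore a $C^1$ diffeomorphism of $\mathbb R^d$ with positive Jacobian determinant.

Write $\varphi_t$ for the density of $\mathcal N(0,s_t^2I)$, and identify $\pi$ with its density. The path $(h_0,\dots,h_T)$ has density $p=\pi(h_0)\prod_t\varphi_t(h_t-r_ty_t)$. Define

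$$\bar p=\pi(h_T)\prod_{t=1}^T\varphi_t\Big(y_t-r_th_t+\frac{s_t^2\gamma_t}{r_t}\nabla\hat L(h_t)\Big)\det\big(I-\eta_t\nabla^2\hat L_t(h_{t-1})\big).$$

The $t$-th factor integrates to one in $h_{t-1}$, by the substitution $h_{t-1}\mapsto y_t$. The later factors do not involve $h_{t-1}$. Integrating out $h_0,\dots,h_{T-1}$ in this order shows that $\bar p$ has $h_T$-marginal $\pi$.

Since $s_t^2=\sigma^2(1-r_t^2)$, we have $\pi(y)\varphi_t(h-r_ty)=\pi(h)\varphi_t(y-r_th)$. Therefore

$$\frac p{\bar p}=\prod_t\frac{\pi(h_{t-1})}{\pi(y_t)\det(I-\eta_t\nabla^2\hat L_t(h_{t-1}))}\cdot\frac{\varphi_t(y_t-r_th_t)}{\varphi_t\big(y_t-r_th_t+s_t^2\gamma_t\nabla\hat L(h_t)/r_t\big)} .$$

The first fraction is $e^{J_t}$. The second is $e^{N_t}$, because $s_t^2/r_t^2=2\eta_t/\beta_t$. So $\mathbb E[f(h_T)e^{-\sum_t(J_t+N_t)}]=\int f(h_T)\,\bar p=\mathbb E_\pi[f]$.

(ii) The iterates have finite second moments, so all terms below are integrable. Apply $-\ln(1-u)\le u+u^2$, valid for $|u|\le\frac12$, to the eigenvalues of $\eta_t\nabla^2\hat L_t$, and expand $\|y_t\|^2$. Since $\hat L_t$ is unbiased and independent of $h_{t-1}$,

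$$\mathbb E[J_t]\le\eta_ta_{t-1}+\eta_t^2H_t .$$

Next, $y_t/r_t-h_t=r_t^{-2}(s_t^2h_t/\sigma^2-s_t\xi_t)$. Gaussian integration by parts gives $\mathbb E\langle\nabla\hat L(h_t),s_t\xi_t\rangle=s_t^2\,\mathbb E\operatorname{tr}\nabla^2\hat L(h_t)$. For $\gamma_t$ depending only on $\mathbf x$, it follows that

$$\mathbb E[N_t]=\frac{\eta_t}{\beta_t}\big(\gamma_t^2g_t-2\gamma_ta_t\big).$$

Here $g_t>0$, because $h_t$ has a positive density. Choose $\gamma_t=a_t/g_t$ and apply Lemma 2.2 (ii). $\square$

### C.3 Proof of Theorem 4.4

**A Lyapunov function.** Extend $\psi$ to $[0,\theta]$ by the value $\psi(\theta)$. With $\int_s^M$ a signed integral, define

$$w(s)=\exp\Big(\beta s+\int_s^M\psi\Big),\qquad v(s)=w(0)+\beta\int_0^sw,\qquad V=v(\hat L).$$

Since $w'=(\beta-\psi)w$ and $0\le\psi\le\beta/2$, we have $0<w'\le v'\le2w'$. Hence $w\le v\le2w$. Note also that $e^Q=(2+2D/\lambda)\,w(\theta)$.

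The generator of (4) is $\mathcal G=\beta^{-1}\mathcal A-\langle\nabla\hat L,\nabla\cdot\rangle$. The chain rule gives

$$\mathcal GV=w(\hat L)\big(\mathcal A\hat L-\psi(\hat L)\|\nabla\hat L\|^2\big).$$

By (9), the bounds $w\le v\le2w$ and the monotonicity of $w$,

$$\mathcal GV-qV\le-\lambda w(\hat L)+(D+\lambda)w(\theta)\le-\frac\lambda2V+\frac\lambda2e^Q .$$

Let $P_tf(h)=\mathbb E_h[e^{-\int_0^tq(h_s)ds}f(h_t);\,t<\zeta]$, where the process starts at $h$. Apply Itô's formula to $e^{\lambda t/2-\int_0^tq}\,V(h_t)$, stopped on leaving a ball, and let the radius tend to infinity. As $V\ge0$, this gives

$$P_tV\le e^{-\lambda t/2}V+(1-e^{-\lambda t/2})e^Q .$$

Moreover,

$$V\le2w(\hat L)\le2e^{\beta\hat L}\exp\Big(\int_0^M\psi\Big)\le2e^{\beta\hat L}w(\theta)\le e^{Q+\beta\hat L}.$$

Since $\hat L\ge0$, we conclude that

$$P_tV\le e^{Q+\beta\hat L}.\tag{10}$$

**Reversal.** For constant $\beta$, the functional $e^{-\beta\hat L(h_0)}\mathcal D_+(\beta)$ on $[0,t]$ is invariant under reversal of the path. So are $\int_0^tq(h_s)ds$ and the law $\mathbb W$. By (5), $P_t$ is therefore symmetric on nonnegative functions with respect to $e^{-\beta\hat L}d\pi$.

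Put $u=e^{\beta\hat L}1\{\hat L\le M\}$, so that $u\le w(\hat L)\le V$. By symmetry and (10),

$$\mathbb E[f(h_t)W_t]=\int u\,(P_tf)\,e^{-\beta\hat L}d\pi=\int f\,(P_tu)\,e^{-\beta\hat L}d\pi\le e^Q\,\mathbb E_\pi[f].$$

This is the first inequality in (ii), and it gives (i) when $W_t=1$. For the second inequality, write $W_0-W_t=\int_0^tq(h_s)W_s\,ds$ and apply the first with $f=q$. $\square$

## D Proof of Theorem 5.1

Put $b=544\,\Lambda/\rho^2$ and assume $m\ge b^2/\rho^2$. Note that $\Lambda>2$. Fix a sample in which every point satisfies the margin condition, and write $\Phi_i=\Phi(\cdot,z_i)$. The Hessian of $\hat L$ is bounded, so (R) holds.

**Step 1: estimates under the prior.** We have $\|\nabla\Phi_i\|\le1$ and

$$\mathcal A\hat L=\frac1n\sum_ie^{-y_i\Phi_i}\big(\|\nabla\Phi_i\|^2-y_i\mathcal A\Phi_i\big).$$

With $X=\max_i|\mathcal A\Phi_i|$, it follows that everywhere

$$\|\nabla\hat L\|\le\hat L,\qquad\mathcal A\hat L\le(1+X)\hat L .$$

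Writing $\alpha_{ij}=\langle w_j,z_i\rangle$,

$$\mathcal A\Phi_i=\frac1{\sqrt m}\sum_j\big(\|z_i\|^2\tanh''\alpha_{ij}-\alpha_{ij}\tanh'\alpha_{ij}\big).$$

Under $\pi$ the summands are independent, symmetric and bounded by 2. Hence $\pi\{X>b\}\le2ne^{-b^2/8}$ and $\mathbb E_\pi[X^4]\le48n$. Hoeffding's lemma for $\Phi_i$, with Jensen's inequality, gives $\mathbb E_\pi[\hat L]\le e^{1/2}$ and $\mathbb E_\pi[\hat L^4]\le e^8$.

Let $U=m^{-1/2}(u(w_1),\dots,u(w_m))$, so that $\|U\|\le1$. Under $\pi$, the variable $y_i\langle\nabla\Phi_i,U\rangle$ is an average of $m$ independent variables in $[-1,1]$ with mean at least $\rho$. It falls below $\rho/2$ with probability at most $e^{-m\rho^2/8}\le e^{-b^2/8}$.

Let $\mathcal B$ be the set where this happens for some $i$, or where $X>b$. Then $\pi(\mathcal B)\le3ne^{-b^2/8}$, and outside $\mathcal B$

$$\mathcal A\hat L\le(1+b)\hat L,\qquad\|\nabla\hat L\|\ge-\langle\nabla\hat L,U\rangle\ge\rho\hat L/2.\tag{11}$$

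**Step 2: the density bound.** In Theorem 4.4 choose

$$\psi(s)=\frac{8b}{\rho^2s},\quad\theta=\lambda=\frac{16b}{\rho^2\beta},\quad D=(1+b)\theta,\quad M=\max\{\theta,8/\delta\},\quad q=\Lambda(2+X)(1+\hat L)1_{\mathcal B}.$$

Then $\psi\le\beta/2$ on $[\theta,\infty)$. We check (9).

- Where $\hat L>\theta$, we have $\mathcal A\hat L+\lambda\le(2+X)\hat L$. On $\mathcal B$ this is at most $q$. Outside $\mathcal B$ it is at most $2b\hat L\le\psi(\hat L)\|\nabla\hat L\|^2$, by (11).
- Where $\hat L\le\theta$, we have $\mathcal A\hat L\le q$ on $\mathcal B$ and $\mathcal A\hat L\le D$ outside $\mathcal B$.

Since $\theta\ge1/\beta$ and $n\ge8$, we have $\ln(M/\theta)\le\Lambda$. Therefore

$$Q\le\frac{16b}{\rho^2}+\frac{8b\Lambda}{\rho^2}+\ln(4+2b)\le\frac{17b\Lambda}{\rho^2}=\frac{b^2}{32}.$$

By Hölder's inequality,

$$\mathbb E_\pi[q]\le\Lambda\big(2+(48n)^{1/4}\big)(1+e^2)\sqrt{3n}\,e^{-b^2/16}\le70\Lambda n\,e^{-b^2/16}.$$

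Thus $Te^Q\mathbb E_\pi[q]\le70\Lambda\delta\,e^{\Lambda-b^2/32}\le\delta/4$. Markov's inequality gives $\pi\{\hat L>M\}\le\delta/4$. By Theorem 4.4 (ii),

$$\mathbb E[1-W_T]\le\delta/2.\tag{12}$$

Take $F=n\kappa(\hat L_{01},L_{01})$. The density bound with $f=e^F$, followed by Markov's inequality, gives

$$\mathbb E_{\mathbf x}\mathbb E\big[W_T\,1\{F(h_T,\mathbf x)>b^2/32+\ln(8\sqrt n/\delta)\}\big]\le\delta/4.\tag{13}$$

**Step 3: the training error.** The chain rule and Step 1 give

$$\mathcal G\hat L^\Lambda\le\Lambda\hat L^\Lambda\Big(\frac{X+\Lambda}\beta-\frac{\|\nabla\hat L\|^2}{\hat L}\Big).$$

Outside $\mathcal B$ use $X\le b$ and (11). On $\mathcal B$ use the definition of $q$ and $\beta\ge1$. In both cases

$$(\mathcal G-q)\hat L^\Lambda\le\Lambda\hat L^\Lambda\Big(\frac{2b}\beta-\frac{\rho^2}4\hat L\Big).$$

The functions $\hat L$, $1/\hat L$, $\nabla\hat L$, $\mathcal A\hat L$ and $q$ are bounded. By Itô's formula, $Y(t)=\mathbb E[W_t\hat L(h_t)^\Lambda]$ is therefore absolutely continuous, and it is positive. Since $\mathbb E[W_t]\le1$, Hölder's inequality gives $\mathbb E[W_t\hat L(h_t)^{\Lambda+1}]\ge Y(t)^{1+1/\Lambda}$. Consequently $\omega=Y^{-1/\Lambda}$ satisfies

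$$\omega'\ge\frac{\rho^2}4-\frac{2b}\beta\,\omega\quad\text{almost everywhere.}$$

Integrate this inequality and use $s/(1-e^{-s})\le1+s$. We obtain

$$Y(T)^{1/\Lambda}\le\tau:=\frac4{\rho^2}\Big(\frac{2b}\beta+\frac1T\Big).$$

By Markov's inequality,

$$\mathbb E\big[W_T\,1\{\hat L(h_T)>e\tau\}\big]\le e^{-\Lambda}\le\delta/8.\tag{14}$$

**Step 4: conclusion.** Every event $E$ satisfies $1_E\le W_T1_E+(1-W_T)$. By (12), (13) and (14), with probability at least $1-\delta$ neither of the events in (13) and (14) occurs.

In that case $\hat L_{01}(h_T)\le\hat L(h_T)\le e\tau$, and the inversion of $\kappa$ from Section 2 gives

$$L_{01}(h_T)\le2e\tau+\frac{3(b^2/32+2\Lambda)}n .$$

Substituting $b=544\,\Lambda/\rho^2$ completes the proof. $\square$
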